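# Estimating Monotone Spillover Effects without a Treatment Rule in Two-Stage Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study experiments with $G$ groups of $n+1$ units in which a bounded outcome may depend on exactly which peers are treated. No treatment rule, or exposure mapping, is assumed. Units list their peers in known orders and share an average response function, which is monotone in peers' treatments or, more generally, has bounded variation. Each group draws a treatment probability, called its saturation, and errors are measured in mean square over the assignments this design generates. When the saturation distribution has no atoms, every such response is close to a function of own treatment, the number of treated peers and the treatments of a reference group whose size does not depend on $n$. For these designs I construct an estimator of the whole response function, which has $2^{n+1}$ values, that is consistent when $\log n=o(G)$. If units do not order their peers too similarly, it is consistent as $G\to\infty$ uniformly over all group sizes. With such orderings, uniform saturations and $n,G\gtrsim\log^2N$, where $N=G(n+1)$, the minimax risk is of order $1/\log N$ up to a factor $\log\log N$. Consistency uniformly in $n$ is impossible if the saturation has an atom in $(0,1)$, as under simple random assignment.

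## 1. Introduction

A program that treats some members of a classroom or a village may change the outcomes of the rest. In a group of $n+1$ units, each member then has $2^{n+1}$ potential outcomes. Empirical work makes this number manageable through a *treatment rule*, which states that peers' treatments matter only through some summary. The two leading choices are exchangeability, under which only the number of treated peers matters, and reference groups, under which only a few known peers matter.

Vazquez-Bare (2023) develops nonparametric estimation in this setting and raises two issues: the true rule is rarely known, and an experiment can only handle groups of limited size. In his framework these issues pull in opposite directions. The only rule that cannot be misspecified keeps the entire assignment vector. For that rule, his consistency condition requires the number of groups $G$ to grow faster than $n2^n$, whatever the design.

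This paper shows that, for mean-square estimation with bounded outcomes, a sign restriction and a suitable design can replace the treatment rule. The restriction is that the average response is monotone in peers' treatments, and it can be weakened to bounded variation. The design draws a saturation for each group from a distribution $\nu$. It enters the upper bounds only through $Q(\delta)$, the largest probability that $\nu$ gives to an interval of length $\delta$. The paper makes three contributions.

The first is to show that the two leading treatment rules, taken together, are approximately exhaustive. By Theorem 1, every monotone response is within mean squared error $O(Q(1/\log k))$ of a function of own treatment, the number of treated peers and the treatments of $k$ particular peers. The bound does not involve $n$. Its order is sharp when $\nu$ is uniform or has compact support in $(0,1)$.

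The second and main contribution is to estimate the response function without knowing those peers. Theorem 2 allows arbitrary dependence of potential outcomes within groups. For atomless $\nu$, it gives consistency when $\log n=o(G)$. It needs no restriction on $n$ when no unit occupies the same rank in too many of its peers' orderings. With such orderings and independent potential outcomes, even a single large group reveals the response function at its own saturation (Theorem 4).

The third is a lower bound that holds for all estimators and all ways of collecting the data (Theorem 3). For orderings of the kind just described, it shows that consistency uniformly in $n$ is possible if and only if $\nu$ has no atoms. When $\nu$ is uniform or compactly supported and $n,G\gtrsim\log^2N$, it determines the minimax risk as $Q(1/\log N)$ up to a factor $\log\log N$, where $N$ is the total sample size.

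These results have limits. The loss averages over assignments, so it is weaker than the cell-by-cell consistency that Vazquez-Bare obtains under a correct rule. The worst-case rate is logarithmic, which Theorem 3 shows to be unavoidable. I do not close the $\log\log N$ gap.

The paper is related to work that weakens exposure mappings (Aronow and Samii, 2017). Sävje, Aronow and Hudgens (2021), Sävje (2024) and He and Tchetgen Tchetgen (2026) study effects that average over the unmodeled part of the assignment. Leung (2022) assumes that interference decays with distance, and Kandiros, Harshaw and Sävje (2026) give a minimax theory for a known network. Park and Yang (2026) postulate a local and a global spillover channel. Here the target is the response function itself, no decay is assumed, and an approximate local and global structure is a conclusion. Monotonicity has previously been used to bound effects (Manski, 2013; Lazzati, 2015; Choi, 2017). Two-stage designs are studied by Hudgens and Halloran (2008) and Baird et al. (2018).

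The methods come from the analysis of Boolean functions. Friedgut (1998) shows that functions with small total influence are close to functions of few coordinates. Building on Russo (1982), Kalai (2004) shows that a monotone voting rule has a sharp threshold when all Shapley values are small. The optimal form of that result, due to Kalai and Lifshitz (2025), is the closest antecedent of Theorem 1. I borrow their devices of selecting a probability at which influence is small and of coupling two probabilities. Lemma 3 is a real-valued, biased version of the spectral concentration established by Kelman et al. (2020).

Finally, there is a literature on learning monotone functions from independent, uniformly distributed inputs. It requires sample sizes exponential in $\sqrt n$ (Bshouty and Tamon, 1996; Blais et al., 2015; Black, 2023), so the impossibility under simple random assignment is essentially known. Biau (2026) assumes that total influence is at most $K$ and obtains risk $O(K/\sqrt{\log N})$ when $\log n\le N^{1-\epsilon}$. My upper bounds cover all monotone functions, with dependent observations and, for suitable orderings, no limit on dimension.

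Section 2 gives the setup, Section 3 the approximation result and Section 4 the estimation results. Section 5 concludes. Proofs are in the appendices.

## 2. Setup

Consider a vaccination campaign in villages. A resident's health may depend on her immediate neighbors, on overall coverage, or on whether the vaccine happens to block some long chain of transmission. The researcher may be unable to say which of these matters, and yet be confident that vaccinating one more person does not harm the others on average.

### 2.1 Notation and parameters of interest

There are $G$ groups with $m=n+1\ge2$ units each, and $N=Gm$. Unit $i$ in group $g$ has treatment $D_{ig}\in\{0,1\}$. It lists its $n$ peers in a known, nonrandom order, for instance by location. The order only labels peers, and nothing requires the first ones to matter most.

The assignment that the unit faces is $\mathbf A_{ig}\in\{0,1\}^m$. Coordinate $0$ is its own treatment, and coordinate $j\ge1$ is the treatment of its $j$-th peer. Its number of treated peers is $S_{ig}$. Potential outcomes are $Y_{ig}(\mathbf a)$, and the observed outcome is $Y_{ig}=Y_{ig}(\mathbf A_{ig})$.

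**Assumption 1 (Sampling and two-stage randomization).**

(a) *Groups are independent.*

(b) *$Y_{ig}(\mathbf a)\in[0,1]$, and $\mathbb E[Y_{ig}(\mathbf a)]=\mu(\mathbf a)$ does not depend on $i$ or $g$.*

(c) *Each group draws an observed saturation $P_g$ from a known distribution $\nu$ on $(0,1)$. Given $P_g$, its treatments are independent Bernoulli$(P_g)$ variables. Saturations and treatments are jointly independent of potential outcomes.*

A point mass $\nu$ is simple random assignment. A uniform $\nu$ gives the same assignments as drawing the number of treated units uniformly from $\{0,\dots,m\}$ and then choosing them at random.

The parameter of interest is the response function $\mu$. Every average direct or spillover effect is a difference of two of its values. Let $(P,\mathbf A)$ be distributed as $(P_g,\mathbf A_{ig})$, and write $\mathbb E_p$ for expectation given $P=p$. Define

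$$\|f\|_p^2=\mathbb E_p[f(\mathbf A)^2],\qquad \|f\|_\nu^2=\int\|f\|_p^2\,d\nu(p),\qquad Q(\delta)=\sup_t\nu([t,t+\delta]).$$

The loss $\|\hat\mu-\mu\|_\nu^2$ weights the squared error in each of the $2^m$ assignment cells by the probability of that cell. For the effect of moving between two assignments drawn from the design, the mean squared error is at most four times this loss.

Let $\Delta_jf(\mathbf a)$ be the value of $f$ with $a_j$ set to one minus its value with $a_j$ set to zero.

**Definition 1 (Variation).** *Let $K_j(p)=\mathbb E_p|\Delta_j\mu(\mathbf A)|$ and $K(p)=\sum_{j=0}^nK_j(p)$. The variation of $\mu$ is $V(\mu)=\int_0^1K(p)\,dp$.*

If units are treated one at a time in random order, $V(\mu)$ is the expected sum of the absolute changes in $\mu$.

**Example 1 (Monotone spillovers).** Call $\mu$ *monotone* if, for each own treatment $d$, the function $\mu(d,\cdot)$ is either nondecreasing in all its arguments or nonincreasing in all of them. The direction may depend on $d$. The changes in each $\mu(d,\cdot)$ telescope, and own treatment contributes at most one. Hence $V(\mu)\le3$ for every $n$. $\square$

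**Example 2 (Mixed signs).** A linear response $\alpha+\sum_j\beta_ja_j$ with values in $[0,1]$ has $V(\mu)=\sum_j|\beta_j|\le1$. An arbitrary function of own treatment and $k$ peers has $V(\mu)\le k+1$. Since $V$ is a seminorm, averages of these responses and monotone ones also have bounded variation. $\square$

Throughout, $C$ is an absolute constant that may change from line to line, and logarithms are natural unless a base is shown.

## 3. Identification

Every assignment has positive probability, so $\mu(\mathbf a)=\mathbb E[Y_{ig}\mid\mathbf A_{ig}=\mathbf a]$ is identified. The question is how much of $\mu$ a coarse treatment rule identifies.

For $J\subseteq\{1,\dots,n\}$, let $\mu_J(\mathbf A_{ig})$ be the conditional mean of $Y_{ig}$ given $D_{ig}$, $S_{ig}$ and the treatments of the peers with ranks in $J$. This is the estimand of a saturated regression that combines exchangeability with the reference group $J$.

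**Theorem 1 (Approximate treatment rule).** *Suppose Assumption 1 holds, and let $k\ge3$ be an integer.*

(a) *For every $n$ and $\mu$, there is a set $J$ with $|J|\le k$ such that*
$$\|\mu-\mu_J\|_\nu^2\le16\,V(\mu)\,Q(1/\log k).$$

(b) *Let $t\in(0,1)$ and $w=\lceil\log(60k)/\log(1/t)\rceil$. For all sufficiently large $n$, there is a monotone $\mu$ such that every $J$ with $|J|\le k$ satisfies*
$$\|\mu-\mu_J\|_\nu^2\ge\nu([t,t+t/w])/50.$$

With uniform saturations, the worst-case error over monotone responses and group sizes is therefore of exact order $1/\log k$. Under simple random assignment it is at least $1/50$ for every $k$.

The reason for the difference is as follows. A response can be complicated at saturation $p$ only if $K(p)$ is large. Since $K$ has a bounded integral, this can happen only on a small set of saturations. A diffuse design rarely lands in that set, while a fixed saturation may lie inside it.

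**Remark 1 (Fixed populations).** Part (a) is a statement about a single function. It also applies, unit by unit, to fixed potential outcomes in $[0,1]$ that are monotone. Under an atomless $\nu$, any such pattern of interference is close in mean square to a network with bounded in-degree together with one global channel, the number treated. $\square$

## 4. Estimation and inference

The estimator expands $\mu$ in interactions among treatments. For $T\subseteq\{0,\dots,n\}$, let

$$\chi_T^p(\mathbf a)=\prod_{j\in T}\frac{a_j-p}{\sqrt{p(1-p)}},\qquad\theta_p(T)=\mathbb E_p[\mu(\mathbf A)\chi_T^p(\mathbf A)].$$

For each $p$ these functions form an orthonormal basis, so $\mu=\sum_T\theta_p(T)\chi_T^p$.

Choose an integer $B\ge3$. Set $\tau=B^{-B}$ and $\mathcal T=\{T:|T|\le B\}$. Divide $(0,1)$ into consecutive bins $\mathcal I_1,\dots,\mathcal I_B$ of length $1/B$. The estimator has three steps.

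1. For each group and each $T\in\mathcal T$, compute
$$Z_g(T)=\frac1m\sum_{i=1}^mY_{ig}\,\chi_T^{P_g}(\mathbf A_{ig}).$$
Let $\bar Z_b$ be the average of $Z_g$ over the $G_b$ groups with $P_g\in\mathcal I_b$.

2. Set $\hat\theta_b(T)=\eta(\bar Z_b(T))$, where $\eta(x)=\operatorname{sign}(x)(|x|-\tau)_+$. Set $\hat\theta_b(T)=0$ if $T\notin\mathcal T$, $G_b=0$ or $b\in\{1,B\}$.

3. For $p\in\mathcal I_b$, let $\tilde\mu(\mathbf a,p)$ be $\sum_T\hat\theta_b(T)\chi_T^p(\mathbf a)$ truncated to $[0,1]$. Let $\hat\mu(\mathbf a)$ be the average of $\tilde\mu(\mathbf a,p)$ over the known distribution of $P$ given $\mathbf A=\mathbf a$.

Step 2 is the soft thresholding of Donoho and Johnstone (1994). Eskenazis and Ivanisvili (2022) use thresholding to learn bounded polynomials in many binary variables.

Units in the same group see the same treatments in different orders. How much this helps depends on how different the orders are.

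**Definition 2 (Congestion).** *The congestion $\kappa$ is the largest number of units in a group that have the same unit as their $j$-th peer, maximized over ranks $j$ and groups.*

Always $1\le\kappa\le n$. If units sit on a circle or a periodic lattice and list their peers by a common sequence of displacements, then $\kappa=1$.

**Theorem 2 (Estimation without a treatment rule).** *Suppose Assumption 1 holds, and $B\ge3$ satisfies*
$$B^2\le G,\qquad B^{10B}\log(m+1)\le\max\{G,\ m/\kappa\}.\tag{1}$$
*Then*
$$\mathbb E\|\hat\mu-\mu\|_\nu^2\le C\,(1+V(\mu))\,Q(1/B).$$

The estimator uses neither $V(\mu)$ nor the direction of monotonicity. The two terms in the maximum correspond to two arguments. With many groups, every coefficient is estimated accurately. With few large groups, some coefficients may be badly estimated, because outcomes within a group can be arbitrarily dependent. However, the interactions are nearly orthogonal within each group, so a bounded outcome vector can be strongly correlated with only a few of them. Thresholding removes the small errors, and averaging over groups removes the few large ones.

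### 4.1 How large can groups be?

**Theorem 3 (Lower bound).** *Let $t\in(0,1)$ and $w=\lceil\log(60N)/\log(1/t)\rceil$, and suppose $n\ge w^2/t$. Consider any peer orderings, any assignment mechanism, possibly sequential, and any estimator $\hat\mu$. There is a monotone $\mu$ such that, with $Y_{ig}(\mathbf a)=\mu(\mathbf a)$,*
$$\mathbb E\|\hat\mu-\mu\|_\nu^2\ge\nu([t,t+t/w])/300.$$

Let $\mathcal R(n,G)$ be the minimax value of $\mathbb E\|\hat\mu-\mu\|_\nu^2$ over all distributions that satisfy Assumption 1 with a monotone $\mu$. The distribution $\nu$ is fixed, and the orderings are given for each $n$ and $G$.

**Corollary 1 (Group size, design and minimax rate).**

(a) *For arbitrary orderings, $\mathcal R(n,G)\to0$ if $\nu$ has no atoms and $G/\log(n+2)\to\infty$.*

(b) *If $\kappa\le\sqrt m$ and $N\ge16$, then*
$$\mathcal R(n,G)\le C\,Q\!\left(\frac{\log\log N}{\log N}+\frac1{\sqrt G}\right).$$
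*For such orderings, $\sup_n\mathcal R(n,G)\to0$ as $G\to\infty$ if and only if $\nu$ has no atoms.*

(c) *Suppose, in addition to the conditions in (b), that $\nu$ is uniform or has compact support in $(0,1)$. There are constants $c_\nu,C_\nu>0$ such that, whenever $\min\{n,G\}\ge C_\nu\log^2N$,*
$$c_\nu\,Q(1/\log N)\le\mathcal R(n,G)\le C\,Q(1/\log N)\log\log N.$$

**Remark 2 (Experimental design).** A design with a fixed finite set of saturations cannot be consistent uniformly in $n$. With $r$ equally likely saturations $1/(r+1),\dots,r/(r+1)$, one has $Q(\delta)\le2\delta+1/r$. About $\log N/\log\log N$ saturations thus give the same bound as a continuum.

Each design here is judged on the assignments it generates. Under a uniform $\nu$, a risk of $\varepsilon^2$ implies $\mathbb E\|\hat\mu-\mu\|_p^2\le\varepsilon$ outside a set of saturations of measure $\varepsilon$. Theorem 3 shows that, in large groups, no design can guarantee accuracy at a saturation named in advance. $\square$

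**Remark 3 (Congested orderings).** Some condition on the orderings is needed in part (b). Let every unit's $j$-th peer be unit $j$, except that unit $j$'s own $j$-th peer is unit $m$. Let outcomes be independent Bernoulli variables with response $\mu^j(\mathbf a)=1/4+a_j/2$, where $j\in\{1,\dots,n\}$ is unknown.

Given the treatments, all but one of the outcomes in group $g$ have mean $1/4+D_{jg}/2$. Their joint probabilities are therefore at most six times those of the equal mixture of Bernoulli$(1/4)^m$ and Bernoulli$(3/4)^m$. Any guess of $j$ is then correct with average probability at most $6^G/n$. Distinct $\mu^j$ are at squared distance $\mathbb E[P(1-P)]/2$, so uniform consistency fails when $n\ge2\cdot6^G$. $\square$

**Remark 4 (Pooled estimands and unit-specific responses).** Averaging $\hat\mu$ within the cells of any treatment rule, using the design probabilities, estimates the cell means of that rule. By Jensen's inequality, the weighted squared error is at most $\|\hat\mu-\mu\|_\nu^2$, for all rules at once.

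The common response function can also be dispensed with when groups are numerous. If position $i$ has its own response $\mu_i$ in every group, compute $Z_g$ from unit $i$ alone. When $B^{10B}\log(m+1)\le G$, Steps 1–3 of the proof of Theorem 2 apply unchanged to each $\mu_i$. $\square$

**Remark 5 (Inference on the error).** The realized error may be much smaller than the worst case, and classical replication measures it. Give two new groups $g,g'$ with identical orderings the same treatment vector, drawn from the design. Conditional on $\hat\mu$, the statistic
$$\frac1m\sum_i(Y_{ig}-\hat\mu(\mathbf A_{ig}))(Y_{ig'}-\hat\mu(\mathbf A_{ig}))$$
lies in $[-1,1]$ and has mean $\|\hat\mu-\mu\|_\nu^2$. With $H$ independent pairs, Hoeffding's inequality gives a $1-\alpha$ confidence interval of half-width $\sqrt{2\log(2/\alpha)/H}$. This works for any fitted response with values in $[0,1]$, including one that assumes exchangeability. $\square$

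### 4.2 A single large group

One group cannot show what happens at very different saturations. It can show how the outcome depends on who is treated at its own saturation.

**Theorem 4 (One group).** *Suppose Assumption 1 holds with $G=1$, and potential outcomes are independent across units. If $B\ge3$ and $B^{10B}\log(m+1)\le m/\kappa$, then*
$$\mathbb E\|\tilde\mu(\cdot,P_1)-\mu\|_{P_1}^2\le C\,(1+V(\mu))\,Q(1/B).$$
*The lower bound of Theorem 3, with $N=m$ and $n\ge w^2/t$, also holds for this loss.*

For a monotone response, a uniform saturation and $\kappa\le\sqrt m$, the error is $O(\log\log n/\log n)$. This holds although every unit may interfere with every other.

## 5. Discussion

For mean-square estimation of a bounded monotone response, a researcher does not need to know the treatment rule, provided the saturation is drawn from an atomless distribution. Exchangeability and a reference group then approximate the truth, and the response can be learned without naming the reference group. With uncongested orderings, large groups are no obstacle.

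The constants in (1) are not optimized, so the estimation theorems describe large-sample possibilities and are not a tuning recipe. A correct treatment rule remains valuable, since it can replace a logarithmic rate by a polynomial one.

Two questions remain open here. One is whether the factor $\log\log N$ can be removed. The logarithm lost in Lemma 3 is of the same kind as the one separating the bound of Kelman et al. (2020) from the Fourier entropy-influence conjecture. The other is what can be learned about finely targeted policies, whose assignments have negligible probability under the design.

## Appendix A. Technical Lemmas

Write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for the usual norms of coefficient vectors. Parseval's identity and $|\Delta_j\mu|\le1$ give $|\theta_p|_2\le1$ and

$$\sum_T|T|\,\theta_p(T)^2=p(1-p)\sum_j\mathbb E_p(\Delta_j\mu)^2\le K(p)/4.\tag{2}$$

For $F\ge0$, let $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb E[F]\log\mathbb E[F]$. I use the log-Sobolev inequality for a real function $f$ of independent Bernoulli$(p)$ variables:

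$$\operatorname{Ent}(f^2)\le\tfrac12\sum_j\mathbb E_p(\Delta_jf)^2.\tag{3}$$

Diaconis and Saloff-Coste (1996) prove this with the constant $p(1-p)\log((1-p)/p)/(1-2p)$, read as $1/2$ at $p=1/2$. That constant is at most $\sqrt{p(1-p)}\le1/2$, because the logarithmic mean is at least the geometric mean.

**Lemma 1 (Changing the saturation).** *For $0<p<q<1$, $\ |\theta_p-\theta_q|_2^2\le2\int_p^qK(s)\,ds$.*

**Lemma 2 (Few relevant peers).** *For $p\in(0,1)$ and real $k>1$, there is $J\subseteq\{0,\dots,n\}$ with $|J|\le k$ and $\sum_{T\not\subseteq J}\theta_p(T)^2\le K(p)/\log k$.*

**Lemma 3 (Few relevant interactions).** *For $p\in(0,1)$ and $L\ge3$,*
$$\sum_T\min\{\theta_p(T)^2,e^{-2L}\}\le C\,\frac{1+K(p)\log L}{L}.$$

**Lemma 4 (Thresholding).** *For vectors $\theta,u,v$ with $|v|_\infty\le\tau$, and $\eta$ applied coordinatewise,*
$$|\eta(\theta+u+v)-\theta|_2\le|u|_2+2\Big(\sum_T\min\{\theta(T)^2,\tau^2\}\Big)^{1/2}.$$

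**Lemma 5 (Near-orthogonality within a group).** *Suppose $B\ge3$ and $m/\kappa\ge B^{10B}\log(m+1)$. Condition on $P_g=p\in[1/B,1-1/B]$. For $T,T'\in\mathcal T$, let*
$$\Gamma_g(T,T')=\frac1m\sum_i\chi_T^p(\mathbf A_{ig})\chi_{T'}^p(\mathbf A_{ig}).$$
*Let $\mathcal E_g$ be the event that every entry of $\Gamma_g$ is within $\tau^2/32$ of the corresponding entry of the identity matrix.*

(a) *$\mathbb P[\mathcal E_g^c]\le2\tau^{10}$.*

(b) *On $\mathcal E_g$, the following holds for every $y\in\mathbb R^m$ with $s^2:=m^{-1}\sum_iy_i^2\le1$. The numbers $z(T)=m^{-1}\sum_iy_i\chi_T^p(\mathbf A_{ig})$ satisfy*
$$\sum_{T\in\mathcal T}z(T)^2\,\mathbb 1(|z(T)|>\tau/4)\le2s^2.$$

## Appendix B. Proofs of Main Results

Given $B$ bins, write $\nu_b=\nu(\mathcal I_b)$ and $V_b=\int_{\mathcal I_b}K(p)\,dp$. Choose $p_b\in\mathcal I_b$ with $K(p_b)\le BV_b$. Then

$$\nu_b\le Q(1/B),\qquad\sum_b\nu_bV_b\le V(\mu)Q(1/B),\qquad1/B\le Q(1/B).\tag{4}$$

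**Proof of Theorem 1.** *(a)* Take $B=\lceil\log k\rceil$, so that $B\le2\log k$ and $k/B\ge k^{1/3}$. Apply Lemma 2 at each $p_b$ with $k/B$ in place of $k$. Let $J$ be the union of the resulting sets, so $|J|\le k$. For $p\in\mathcal I_b$, Lemma 1 gives

$$\sum_{T\not\subseteq J}\theta_p(T)^2\le2|\theta_p-\theta_{p_b}|_2^2+\frac{2K(p_b)}{\log(k/B)}\le4V_b+12V_b.$$

The left side equals $\|\mu-f_p\|_p^2$, where $f_p=\mathbb E_p[\mu\mid\mathbf A_J]$. Let $f(\mathbf a)=\mathbb E[f_P(\mathbf a)\mid\mathbf A=\mathbf a]$. By Jensen's inequality and (4), $\|\mu-f\|_\nu^2\le16V(\mu)Q(1/\log k)$.

The distribution of $P$ given $\mathbf A=\mathbf a$ depends only on $\sum_ja_j$. Hence $f$ is a function of $\mathbf a_J$ and that sum. Since $\mu_{J\setminus\{0\}}$ is the projection of $\mu$ on a space containing $f$, it satisfies the same bound.

*(b)* I use the tribes function of Ben-Or and Linial (1985). Let $M=\lfloor t^{-w}/15\rfloor$ and $\mathcal I=[t,t+t/w]$. Since $t^{-w}\ge60k$ and $(1+1/w)^w\le e$,

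$$M\ge4k,\qquad\frac4{75}\le Mp^w\le\frac e{15}<\frac15\quad\text{for }p\in\mathcal I.\tag{5}$$

In particular $\mathcal I\subset(0,1)$. Take $M$ disjoint teams of $w$ peer ranks. Let $\mu=1$ if some team is fully treated, and $\mu=0$ otherwise.

Given $J$, let $R$ be the union of the teams that miss $J$. There are $M'\ge3M/4$ of them. Let $W$ consist of coordinate $0$, the set $J$ and the other teams. For $p\in\mathcal I$,

$$\mathbb E_p\operatorname{Var}_p(\mu\mid\mathbf A_W)=(1-p^w)^M\{1-(1-p^w)^{M'}\}\ge(1-p^w)^{2M}M'p^w>\frac1{40}.$$

Conditioning also on the total number treated reveals $\sum_{j\in R}A_j+U$. Here $U$ is binomial, with at least $n-k-Mw$ trials, and is independent of $(\mathbf A_R,\mathbf A_W)$ given $P=p$. Replacing this sum by $U$ changes its joint law with $(\mathbf A_R,\mathbf A_W)$ by at most $Mw\max_s\mathbb P_p[U=s]$ in total variation, by unimodality. This tends to zero as $n\to\infty$, uniformly in $J$ and $p\in\mathcal I$.

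For large $n$, every $[0,1]$-valued function of $\mathbf A_W$ and the total therefore has squared error at least $1/50$ at each $p\in\mathcal I$. This includes $\mu_J$. Integrating over $\mathcal I$ gives the result. $\square$

**Proof of Theorem 2.** *Step 1: approximation.* Define

$$\psi(p)=\sum_T\min\{\theta_p(T)^2,\tau^2\}+\sum_{|T|>B}\theta_p(T)^2.$$

Apply Lemma 3 with $L=B\log B$, for which $\log L\le2\log B$. Together with (2), this gives $\psi(p_b)\le C(1+K(p_b))/B$. The map $x\mapsto\min\{|x|,\tau\}$ is 1-Lipschitz, so $\psi(p)\le2\psi(p_b)+4|\theta_p-\theta_{p_b}|_2^2$. By Lemma 1,

$$\psi(p)\le C(V_b+1/B)\quad\text{for }p\in\mathcal I_b.\tag{6}$$

*Step 2: reduction to the noise.* Condition on all saturations, and fix $2\le b\le B-1$ with $G_b\ge1$. The vectors $Z_g$ in this bin are independent, and

$$\mathbb E[Z_g(T)]=\theta_{P_g}(T),\qquad|Z_g(T)|\le B^{B/2}=\tau^{-1/2}.$$

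Let $\bar\theta$ be the average of their means, and let $\xi=\bar Z_b-\bar\theta$. For $p\in\mathcal I_b$, write on $\mathcal T$

$$\bar Z_b=\theta_p+\{\bar\theta-\theta_p+\eta(\xi)\}+\{\xi-\eta(\xi)\}.$$

The last term has sup norm at most $\tau$. By Lemma 1 and convexity, $\bar\theta-\theta_p$ has squared norm at most $2V_b$ on $\mathcal T$. Lemma 4 and (6) then give

$$|\hat\theta_b-\theta_p|_2^2\le C\big(|\eta(\xi)|_2^2+V_b+1/B\big).$$

Set $\rho_b=\min\{1,|\eta(\xi)|_2^2\}$, with $\rho_b=1$ if $G_b=0$. Jensen's inequality, truncation and Parseval's identity imply

$$\|\hat\mu-\mu\|_\nu^2\le\sum_b\int_{\mathcal I_b}\min\{1,|\hat\theta_b-\theta_p|_2^2\}\,d\nu(p).$$

The two end bins contribute at most $2Q(1/B)$. By (4), it remains to show that

$$\sum_{b=2}^{B-1}\nu_b\,\mathbb E[\rho_b]\le C/B.\tag{7}$$

Since $G_b$ is binomial with parameters $(G,\nu_b)$, we have $\nu_b\mathbb E[1/(G_b+1)]\le1/G$. Also $|\mathcal T|\le(m+1)^B$. By (1), one of the next two steps applies.

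*Step 3: the case $G\ge B^{10B}\log(m+1)$.* We have $\rho_b=0$ when $|\xi|_\infty\le\tau$. Hoeffding's inequality and a union bound give

$$\mathbb E[\rho_b\mid P_1,\dots,P_G]\le\min\{1,\,2(m+1)^Be^{-G_b\tau^3/2}\}\le\frac{CB\log(m+1)}{\tau^3(G_b+1)}.$$

The second inequality uses $\min\{1,ce^{-x}\}\le(1+\log c)/x$ for $c\ge1$ and $x>0$. The sum in (7) is thus at most $CB^{3B+2}\log(m+1)/G\le C/B$.

*Step 4: the case $m/\kappa\ge B^{10B}\log(m+1)$.* Continue to condition on the saturations. Split $Z_g=U_g+R_g$, where

$$U_g(T)=Z_g(T)\,\mathbb 1(|Z_g(T)|>\tau/4)\,\mathbb 1(\mathcal E_g).$$

Lemma 5(b) holds for every bounded vector, so it applies to the observed outcomes and gives $|U_g|_2^2\le2$. By independence across groups, the bin average satisfies $\mathbb E|\bar U-\mathbb E\bar U|_2^2\le2/G_b$.

Let $F$ be the fraction of groups in the bin for which $\mathcal E_g$ fails. Since $|R_g|_\infty\le\tau/4+\tau^{-1/2}\mathbb 1(\mathcal E_g^c)$,

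$$|\bar R-\mathbb E\bar R|_\infty\le\tau/2+\tau^{-1/2}(F+\mathbb EF).$$

By Lemma 5(a) and Markov's inequality, this exceeds $\tau$ with probability at most $8\tau^8$. Otherwise $|\eta(\xi)|_2\le|\bar U-\mathbb E\bar U|_2$, because $|\eta(\xi)|_2$ is the Euclidean distance from $\xi$ to the cube $[-\tau,\tau]^{\mathcal T}$. Hence

$$\mathbb E[\rho_b\mid P_1,\dots,P_G]\le\frac4{G_b+1}+8\tau^8.$$

The sum in (7) is at most $4B/G+8\tau^8\le C/B$, since $B^2\le G$. $\square$

**Proof of Theorem 3.** The construction uses the random monotone formulas of Talagrand (1996), as in the lower bounds of Black (2023). Define $M$ and $\mathcal I$ as in (5), with $N$ in place of $k$. Draw $M$ teams independently and uniformly among the $w$-element subsets of $\{1,\dots,n\}$. Let $X(\mathbf a)$ count the fully treated teams.

Fix $p\in\mathcal I$. For two teams $R,R'$, expand the product

$$p^{-|R\cap R'|}=\prod_{j\in R}\{1+(p^{-1}-1)\mathbb 1(j\in R')\}.$$

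A given set of $s$ ranks lies in $R'$ with probability at most $(w/n)^s$. Therefore

$$\mathbb E[p^{|R\cup R'|}]\le p^{2w}\Big(1+\frac w{np}\Big)^w\le e\,p^{2w}.$$

Let $\lambda=Mp^w$. Since $\mathbb 1(X=1)\ge X-X(X-1)$, the average of $\mathbb P_p[X=1]$ over teams is at least $\lambda(1-e\lambda)$. By (5), this is at least $\lambda/2$. Fix teams for which

$$\int_{\mathcal I}\mathbb P_p[X=1]\,d\nu(p)\ge\frac M2\int_{\mathcal I}p^w\,d\nu(p).$$

For $\sigma\in\{0,1\}^M$, let $\mu_\sigma$ equal $0$ if $X=0$ and $1$ if $X\ge2$. Let it equal $\sigma_r$ if team $r$ is the only fully treated team. Treating more units can only enlarge the set of fully treated teams, so each $\mu_\sigma$ is nondecreasing.

Draw $\sigma$ uniformly. Each observed outcome reveals at most one coordinate of $\sigma$, and its assignment determines which one. Given the data, the unrevealed coordinates therefore remain uniform, even under sequential assignment. At an assignment governed by an unrevealed coordinate, any estimate has posterior squared error at least $1/4$. Each coordinate governs assignments of total probability at most $p^w$. It follows that

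$$\mathbb E\big[\|\hat\mu-\mu_\sigma\|_p^2\mid\text{data}\big]\ge\tfrac14\big(\mathbb P_p[X=1]-Np^w\big).\tag{8}$$

Integrate over $\mathcal I$ and use $N\le M/4$. The risk averaged over $\sigma$ is at least $Mt^w\nu(\mathcal I)/16\ge\nu(\mathcal I)/300$. $\square$

**Proof of Corollary 1.** In (a), condition (1) allows $B\to\infty$. Moreover $V(\mu)\le3$, and $Q(\delta)\to0$ as $\delta\to0$ when $\nu$ has no atoms.

For (b), note that $\max\{G,m/\kappa\}\ge\max\{G,\sqrt m\}\ge N^{1/3}$. Take

$$B=\Big\lfloor\min\Big\{\frac{\log N}{50\log\log N},\sqrt G\Big\}\Big\rfloor.$$

If $B<3$, the argument of $Q$ in the claimed bound is at least $1/150$, and the bound is trivial. Otherwise $\log N\ge150$, so $B^{10B}\log(m+1)\le N^{1/5}\log(N+1)\le N^{1/3}$. Theorem 2 and the inequality $Q(c\delta)\le\lceil c\rceil Q(\delta)$ give the bound.

Since $N\ge G$, this bound vanishes uniformly in $n$ for atomless $\nu$. If $\nu$ has an atom at $t$, Theorem 3 gives $\mathcal R(n,G)\ge\nu(\{t\})/300$ for each $G$ and all sufficiently large $n$.

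The upper bound in (c) follows from (b). For the lower bound, take $t=1/2$ in Theorem 3 if $\nu$ is uniform. Suppose instead that $\nu$ is supported in $[a,1-a]$. For $t$ in that range, $t/w\ge c_a/\log N$ and $w^2/t\le C_a\log^2N$. The part of any interval of length $1/\log N$ that lies in $[a,1-a]$ is covered by a bounded number of intervals $[t,t+t/w]$. One such interval therefore has probability at least a constant times $Q(1/\log N)$, and Theorem 3 applies to it. $\square$

**Proof of Theorem 4.** Drop the group index and condition on $P_1=p$ in a bin $2\le b\le B-1$. Let $\theta^*$ keep the coefficients $\theta_p(T)$ with $T\in\mathcal T$ and $|\theta_p(T)|>\tau$, and set the others to zero. Then $|\theta^*|_1\le1/\tau$.

The remainder $f=\mu-\sum_T\theta^*(T)\chi_T^p$ satisfies $\|f\|_p^2\le\psi(p)$. Put $s^2=m^{-1}\sum_if(\mathbf A_i)^2$, so that $\mathbb E[s^2]\le\psi(p)$. Decompose

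$$Z=\Gamma\theta^*+z_f+z_\varepsilon,$$

where $z_f$ and $z_\varepsilon$ are formed as in Lemma 5(b) from $f(\mathbf A_i)$ and $Y_i-\mu(\mathbf A_i)$.

On $\mathcal E$, we have $|\Gamma\theta^*-\theta^*|_\infty\le\tau/32$. Outcomes are independent given the treatments, so Hoeffding's inequality gives

$$\mathbb P[|z_\varepsilon|_\infty>\tau/2]\le2(m+1)^Be^{-m\tau^3/2}\le\frac2{m+1}\le2\tau^{10}.$$

Suppose $\mathcal E$ holds, $|z_\varepsilon|_\infty\le\tau/2$ and $s\le1$. Lemma 5(b) then shows that $Z=\theta^*+u+v$ with $|u|_2^2\le2s^2$ and $|v|_\infty\le\tau$. By Lemma 4, the loss is at most $C(s^2+\psi(p))$. The same bound is trivial if $s>1$, because the loss never exceeds one.

The conditional risk is thus at most $C\psi(p)+4\tau^{10}$. Integrating with (4) and (6), and adding the two end bins, proves the upper bound.

For the lower bound, apply (8) with $p=P_1$ on the event $P_1\in\mathcal I$ and take expectations. $\square$

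## Appendix C. Proofs of Technical Lemmas

**Proof of Lemma 1.** The coupling is the one behind the one-sided noise operator in Lifshitz (2020). Let $U_0,\dots,U_n$ be independent uniform variables on $(0,1)$, and let $A_j^s=\mathbb 1(U_j\le s)$. Independence across coordinates gives

$$\mathbb E[\chi_T^p(\mathbf A^p)\chi_{T'}^q(\mathbf A^q)]=\varrho^{|T|}\,\mathbb 1(T=T'),\qquad\varrho=\sqrt{\frac{p(1-q)}{q(1-p)}}\in(0,1).$$

For $c\in[0,1]$, we have $x^2+y^2-2cxy=c(x-y)^2+(1-c)(x^2+y^2)\ge(x-y)^2/2$. Summing over $T$,

$$\tfrac12|\theta_p-\theta_q|_2^2\le\mathbb E(\mu(\mathbf A^p)-\mu(\mathbf A^q))^2\le\mathbb E|\mu(\mathbf A^p)-\mu(\mathbf A^q)|.$$

As $s$ moves from $p$ to $q$, coordinate $j$ switches at time $U_j$. Given $U_j=s$, the expected size of the resulting jump is $K_j(s)$. The triangle inequality bounds the right side by $\int_p^qK(s)\,ds$. $\square$

**Proof of Lemma 2.** This is Friedgut's theorem, proved by the method of Falik and Samorodnitsky (2007). Write $K=K(p)$ and assume $K>0$, since otherwise $\mu$ is constant. Let $J=\{j:K_j(p)>K/k\}$, so $|J|\le k$.

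For $j\notin J$, let $d_j$ be the sum of $\theta_p(T)\chi_T^p$ over the sets $T$ whose largest element outside $J$ is $j$. The quantity to bound is $v=\sum_{j\notin J}\mathbb E_pd_j^2$, which may be assumed positive.

The function $d_j$ equals $(a_j-p)$ times the conditional mean of $\Delta_j\mu$ given the coordinates in $J$ and those below $j$. Thus $\mathbb E_p|d_j|\le K_j(p)/2$, and $\sum_{j\notin J}(\mathbb E_p|d_j|)^2\le K^2/(4k)$.

The $d_j$ use disjoint families of sets. So (3) and the identity in (2) give $\sum_j\operatorname{Ent}(d_j^2)\le K/2$. Jensen's inequality gives $\operatorname{Ent}(d^2)\ge\mathbb Ed^2\log\{\mathbb Ed^2/(\mathbb E|d|)^2\}$ for any $d$. By the log-sum inequality,

$$v\log(4kv/K^2)\le K/2.$$

Suppose $v>K/\log k$. Then $K<\log k$, because $v\le1$. Hence $4kv/K^2>4k/\log^2k\ge\sqrt k$. The display now gives $v\le K/\log k$, a contradiction. $\square$

**Proof of Lemma 3.** The use of random partitions follows Kelman et al. (2020). Write $K=K(p)$ and $r=\lceil2\log_2L\rceil$.

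*Step 1: a partition.* Allocate the coordinates independently and uniformly to the $2^r$ leaves of a complete binary tree. Call $T$ *separated* if no two of its elements share a leaf. The probability that $T$ is not separated is at most $\min\{1,|T|^2/2^r\}\le|T|/L$. By (2), we can fix an allocation for which

$$\sum_{T\text{ not separated}}\theta_p(T)^2\le\frac K{4L}.\tag{9}$$

For a node $u$, let $J_u$ be the set of coordinates below it. The *label* of $T\subseteq J_u$ has one entry for each leaf below $u$. That entry is the intersection of $T$ with the leaf if the intersection has at most one element, and the symbol $*$ otherwise.

Fix the coordinates outside $J_u$ at $z$, and expand the resulting restriction of $\mu$ in the basis $(\chi_T^p)_{T\subseteq J_u}$. Let $\omega_u(\ell;z)$ be the sum of its squared coefficients over sets with label $\ell$. For a nonnegative vector $\omega$ with total $W$, put

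$$H(\omega)=\sum_\ell\omega(\ell)\log\frac W{\omega(\ell)}.$$

Finally, let $h_u=\mathbb E_zH(\omega_u(\cdot;z))$, where $z$ has independent Bernoulli$(p)$ coordinates. All totals that occur here are at most one.

*Step 2: a recursion.* I claim that a node $u$ with children $u_1,u_2$ satisfies

$$h_u\le h_{u_1}+h_{u_2}+\tfrac12\sum_{j\in J_u}K_j(p).\tag{10}$$

Fix $z$. A label at $u$ is a pair of labels at $u_1$ and $u_2$. By subadditivity of entropy, $H(\omega_u(\cdot;z))$ is at most the sum of $H$ over the two marginals.

Let $y$ denote the coordinates in $J_{u_2}$, and write $\omega(\ell;y)=\omega_{u_1}(\ell;z,y)$, with total $W(y)$. By Parseval's identity in $y$, the first marginal is $\mathbb E_y\omega$. Directly from the definitions,

$$H(\mathbb E_y\omega)-\mathbb E_yH(\omega)=\sum_\ell\operatorname{Ent}_y(\omega(\ell;y))-\operatorname{Ent}_y(W(y)).$$

Drop the last term, as $\operatorname{Ent}_y(W)\ge0$, and apply (3) to each $\sqrt{\omega(\ell;y)}$. This square root is the Euclidean norm of a block of coefficients. The reverse triangle inequality and Parseval's identity give

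$$\sum_\ell\mathbb E_y\Big(\Delta_j\sqrt{\omega(\ell;y)}\Big)^2\le\mathbb E_p[(\Delta_j\mu)^2\mid z]\quad\text{for }j\in J_{u_2}.$$

After averaging over $z$, the first marginal therefore contributes at most $h_{u_1}+\frac12\sum_{j\in J_{u_2}}K_j(p)$. The second marginal is symmetric, which proves (10).

*Step 3: the leaves.* At a leaf $u$, the labels are $\emptyset$, the singletons and $*$. Let $v(z)=W-\omega(\emptyset)$ be the variance of the restriction. Applying (2) to the restriction gives $\mathbb E_zv(z)\le\frac14\sum_{j\in J_u}K_j(p)$. The three kinds of label contribute as follows.

- The empty label contributes $\omega(\emptyset)\log(W/\omega(\emptyset))\le v(z)$.
- The singleton $\{j\}$ contributes at most $\sqrt{\omega(\{j\})}\le\frac12\mathbb E_p[|\Delta_j\mu|\mid z]$, since $x\log(1/x)\le\sqrt x$.
- The label $*$ has weight at most $v(z)$. It contributes at most $v(z)\log2^r+2^{-r}$, since $x\log(1/x)\le x\log2^r+2^{-r}$.

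Sum over the $2^r$ leaves, and apply (10) at each of the $r$ levels. This gives

$$h_{\rm root}\le1+\frac{3K}4+\frac{rK\log2}4+\frac{rK}2\le1+2rK.$$

*Step 4: conclusion.* At the root, a separated set is the only set with its label. Since $W\log(1/W)\le1$,

$$\sum_{T\text{ separated}}\theta_p(T)^2\log\frac1{\theta_p(T)^2}\le2+2rK.$$

The separated sets with $\theta_p(T)^2\le e^{-L}$ therefore have total weight at most $(2+2rK)/L$. At most $e^L$ sets have $\theta_p(T)^2>e^{-L}$, and together they contribute at most $e^{-L}$ to the sum in the lemma. Adding (9) and using $r\le C\log L$ completes the proof. $\square$

**Proof of Lemma 4.** The map $\eta$ is 1-Lipschitz, so removing $u$ changes the left side by at most $|u|_2$. In each coordinate, $\eta(\theta+v)$ lies between $0$ and $\theta$, and is within $2\tau$ of $\theta$. Its error is thus at most $\min\{|\theta|,2\tau\}$. $\square$

**Proof of Lemma 5.** *(a)* The mean of $\Gamma_g$ is the identity matrix. Fix $T,T'$, and let $c_l$ be the number of summands of $\Gamma_g(T,T')$ that involve $D_{lg}$. Since $|T\cup T'|\le2B$, we have $c_l\le2B\kappa$ and $\sum_lc_l\le2Bm$.

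Each summand is at most $1/\tau$ in absolute value. Changing $D_{lg}$ thus changes the entry by at most $2c_l/(\tau m)$, and the squares of these bounds sum to at most $16B^2\kappa/(\tau^2m)$. By McDiarmid's bounded differences inequality, the entry deviates from its mean by more than $\tau^2/32$ with probability at most

$$2\exp\Big(-\frac{\tau^6m}{8192B^2\kappa}\Big)\le2(m+1)^{-B^{4B-2}/8192}\le2(m+1)^{-2B-1}.$$

The last step uses $B\ge3$. A union bound over at most $(m+1)^{2B}$ entries gives $\mathbb P[\mathcal E_g^c]\le2/(m+1)\le2\tau^{10}$.

*(b)* The number $32/\tau^2$ is an integer. On $\mathcal E_g$, every principal submatrix of $\Gamma_g$ of at most this size has absolute row sums at most two, and hence operator norm at most two. The sum of $z(T)^2$ over any family of at most $32/\tau^2$ sets is therefore at most $2s^2\le2$.

If $32/\tau^2$ sets had $|z(T)|>\tau/4$, the sum over those sets would exceed two. So there are fewer such sets, and the bound $2s^2$ applies to all of them together. $\square$
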